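\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{{\bf Proof: \ }}{\hfill\rule{5pt}{5pt}\par\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Sequential Rate-Distortion Function Determines Almost Every Stable Gauss-Markov Source\\ up to Coordinates, Sign and Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary sequential rate-distortion (SRD) function of a Gauss-Markov source with state matrix $A$, noise covariance $W\succ0$ and distortion weight $\Theta\succ0$ is the value of a semidefinite program. We ask how much of $(A,W,\Theta)$ can be recovered from this function of one variable. We first show that it obeys Kalman duality: $(A,W,\Theta)$ and $(A^\top,\Theta,W)$ always have the same SRD function. We then show that, in every dimension and for every stable source outside a proper algebraic subset, the SRD function determines the source up to this duality, the sign of $A$, and a change of coordinates. If the dimension is known, an arbitrarily short arc at the zero-rate end of the curve suffices. Shannon's rate-distortion function, in contrast, leaves at least $n(n-1)/2$ continuous parameters of almost every stable $n$-dimensional source undetermined.
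\end{abstract}

\section{Introduction}

This paper concerns an inverse problem in sequential rate-distortion (SRD) theory. A process $\mathbf{x}_{t+1}=A\mathbf{x}_t+\mathbf{w}_t$ in $\RR^n$, driven by white Gaussian noise of covariance $W\succ0$, is to be reproduced without delay. The error is measured by a quadratic form $\Theta\succ0$. The SRD function gives the least information rate at which a prescribed mean error can be maintained. It goes back to Gorbunov and Pinsker \cite{GP} and to Tatikonda, Sahai and Mitter \cite{TSM}, and it bounds the rate of zero-delay codes from below \cite{DO}. Tanaka, Kim, Parrilo and Mitter \cite{TKPM} showed how to compute it from $(A,W,\Theta)$ by semidefinite programming. In the spirit of Kac's question about drums \cite{Kac}, we ask whether this computation can be reversed. \emph{When do two sources have the same SRD function?}

The known formulas suggest that most of the source is forgotten. After a change of coordinates, a source has $n^2+n$ parameters. The lower bound of Kostina and Hassibi \cite{KH}, which is tight at high resolution, involves only determinants. The exact SRD function at small distortion depends on $n+1$ numbers, and the whole of Shannon's rate-distortion function depends on at most $n(n+3)/2$ numbers (Section~\ref{seclimits}).

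We prove that the SRD function of almost every stable source nevertheless retains all $n^2+n$ parameters, and we find the remaining discrete ambiguity exactly. The answer has two parts. First, for all $A$ and all $W,\Theta\succ0$, the SRD function is unchanged when $A$ is transposed and the noise covariance is exchanged with the distortion weight (Theorem~\ref{thmdual}). This is the substitution by which Kalman \cite{Kalman} turned a filtering problem into a control problem. Here it turns one SRD problem into another. Second, for stable sources outside a proper algebraic subset, this duality, the sign of $A$ and the choice of coordinates are the only ambiguities (Theorem~\ref{thmmain}).

The proof of the second part depends on the representation in \cite{TKPM}, which makes the exponentiated SRD function piecewise algebraic. We continue its last piece, on which the optimal sensor is scalar, to a complex algebraic curve. The asymptotes of that curve are indexed by subsets of the modes of $A$. The source can be read from the asymptotes that belong to one or two modes, together with the slope of the SRD function at zero rate.

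Earlier work treats the forward problem. The stationary semidefinite representation is justified in \cite{Tanaka,STT}, and \cite{STT} also refutes a previously proposed closed form. First-order conditions that couple a forward covariance equation with a backward weight equation, like those in Lemma~\ref{lemkkt} below, are used in minimum-information control \cite{FT} and in the theory of rational inattention \cite{AY,MWY}. A frequency-domain treatment is given in \cite{Jurado}. Hankel singular values, the largest of which appears in Lemma~\ref{lemlow}, were linked to an information trade-off in the past-future bottleneck problem \cite{CGT}. To our knowledge, neither the invariance under duality nor the inverse problem has been considered in this literature.

Section~\ref{secform} formulates the problem. Section~\ref{secdual} proves the duality principle, and Section~\ref{secrec} reconstructs the source. Section~\ref{seclimits} shows that the assumptions are needed and makes the comparison with Shannon's function. Section~\ref{secconc} concludes. Three lemmas are proved in the appendices.

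{\bf Notation:} The symbol $\top$ denotes transposition without conjugation, also for complex matrices, and $\ii=\sqrt{-1}$. The entrywise product of vectors is $\xi\circ\eta$, and $\mathbf 1$ is the all-ones vector. A matrix is \emph{stable} if its eigenvalues lie in the open unit disc. ``Almost every'' means outside the zero set of a nonzero polynomial. Logarithms are natural.

\section{Problem Formulation}
\label{secform}

The scalar case shows what kind of answer to look for. With $A=a$, $W=w$ and $\Theta=\theta$, the SRD function is \cite{TSM,STT}
\[
R(D)=\max\Big\{0,\ \tfrac12\log\Big(a^2+\frac{w\theta}{D}\Big)\Big\}.
\]
Two properties can be seen from this formula.
\begin{itemize}
\item {\bf Fact 1:} The noise variance and the distortion weight can be exchanged.
\item {\bf Fact 2:} The function determines $a^2$ and $w\theta$. Thus it determines the source up to the sign of $a$ and a rescaling of the state.
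\end{itemize}

\subsection{The SRD function}

A \emph{source of order $n$} is a triple $s=(A,W,\Theta)$ of real $n\times n$ matrices with $W\succ0$ and $\Theta\succ0$. It is called stable if $A$ is stable. For $D>0$, let $R_s(D)$ be the infimum of the directed information rate $\limsup_N\frac1N I(\mathbf{x}^N\to\mathbf{z}^N)$ over causal reproductions $\{\mathbf{z}_t\}$ that satisfy
\[
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb{E}\,(\mathbf{x}_t-\mathbf{z}_t)^\top\Theta(\mathbf{x}_t-\mathbf{z}_t)\le D.
\]
For a matrix $P\succ0$, write
\[
Q=APA^\top+W,\qquad Z=Q-P,\qquad \SNR=P^{-1}-Q^{-1}.
\]
We use the following result from \cite[Sections IV-A and V-A]{TKPM} and \cite{Tanaka}:
\begin{equation}
\label{srd}
2R_s(D)=\min\big\{\log\det Q-\log\det P\ :\ P\succ0,\ Z\succeq0,\ \Tr(\Theta P)\le D\big\}.
\end{equation}
The objective is convex in $P$ and the minimum is attained. An optimal $P$ is realized by a sensor $\mathbf{y}_t=C\mathbf{x}_t+\mathbf{v}_t$ followed by a Kalman filter, where $\mathbf{v}_t\sim\mathcal N(0,V)$ and $C^\top V^{-1}C=\SNR$. The dimension of this sensor is $\operatorname{rank}\SNR=\operatorname{rank}Z$.

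For a stable source, define the Gramians $\Sigma,\Phi\succ0$ and the number $D_{\max}$ by
\[
\Sigma=A\Sigma A^\top+W,\qquad \Phi=A^\top\Phi A+\Theta,\qquad D_{\max}=\Tr(\Theta\Sigma)=\Tr(W\Phi).
\]

\begin{remark}
\label{remeasy}
The objective in (\ref{srd}) vanishes at a feasible point exactly when $Z=0$. Hence $R_s(D)=0$ if and only if $s$ is stable and $D\ge D_{\max}$. The function $R_s$ also determines the order, because $2R_s(D)=n\log(1/D)+O(1)$ as $D\to0$. Indeed, $Q\to W$ uniformly on the feasible set, and $\det(\Theta P)\le(D/n)^n$. Equality holds at $P=(D/n)\Theta^{-1}$, which is feasible for small $D$.
\end{remark}

\subsection{Equivalent sources}

For an invertible matrix $T$, put
\[
T\cdot s=(TAT^{-1},\,TWT^\top,\,T^{-\top}\Theta T^{-1}),\qquad s^-=(-A,W,\Theta),\qquad s^\vee=(A^\top,\Theta,W).
\]
The Gramians of these three sources are $(T\Sigma T^\top,T^{-\top}\Phi T^{-1})$, $(\Sigma,\Phi)$ and $(\Phi,\Sigma)$ when $s$ is stable. We call $s^\vee$ the \emph{dual} of $s$. We say that $s'$ is \emph{equivalent} to $s$, and write $s'\sim s$, if for some real invertible $T$,
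\[
s'=T\cdot(\pm A,W,\Theta)\quad\text{or}\quad s'=T\cdot(\pm A^\top,\Theta,W).
\]
This is an equivalence relation, since $(T\cdot s)^\vee=T^{-\top}\cdot s^\vee$. It is clear from (\ref{srd}) that $T\cdot s$ and $s^-$ have the same SRD function as $s$. The next two sections prove the following extensions of the scalar facts.
\begin{itemize}
\item {\bf Fact 1':} Every source has the same SRD function as its dual.
\item {\bf Fact 2':} For almost every stable source $s$, each source with the same SRD function is equivalent to $s$.
\end{itemize}

\section{Duality Principle}
\label{secdual}

We construct an optimal covariance for $s^\vee$ from the Lagrange multipliers for $s$.

\begin{lemma}
\label{lemkkt}
Suppose that $R_s(D)>0$ and that $P$ is optimal in (\ref{srd}). Then there are $\alpha>0$ and $\Lambda\succeq0$ with $\Lambda Z=0$ such that $M=Q^{-1}-\Lambda$ is positive definite and
\begin{equation}
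\label{kkt}
M+\SNR=A^\top MA+\alpha\Theta,\qquad \Tr(WM)=\alpha\Tr(\Theta P)=\alpha D.
\end{equation}
\end{lemma}

\begin{proof}
A small multiple of $I$ is strictly feasible. Hence there are multipliers $\alpha\ge0$ and $\Lambda\succeq0$ with $\Lambda Z=0$, $\alpha\Tr(\Theta P)=\alpha D$ and
\[
A^\top Q^{-1}A-P^{-1}+\alpha\Theta+\Lambda-A^\top\Lambda A=0.
\]
This is the first equation of (\ref{kkt}). Put $\Omega=P^{-1}-\Lambda=M+\SNR$. Since $\Lambda P=\Lambda Q$, we have
\begin{equation}
\label{OP}
\Omega P=MQ.
\end{equation}
Therefore $\alpha\Tr(\Theta P)=\Tr(\Omega P)-\Tr(M(Q-W))=\Tr(WM)$.

To prove positivity, let $F=PQ^{-1}$. Then $\Lambda F=\Lambda$, so $F^\top\Omega F=M-Q^{-1}ZQ^{-1}$. Substituting $\Omega=A^\top MA+\alpha\Theta$ gives the Lyapunov equation
\[
M=(AF)^\top M(AF)+\alpha F^\top\Theta F+Q^{-1}ZQ^{-1}.
\]
The matrix $AF$ is stable, because
\[
Q-(AF)Q(AF)^\top=W+A(P-PQ^{-1}P)A^\top\succ0.
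\]
Hence $M\succeq\alpha F^\top\Theta F+Q^{-1}ZQ^{-1}\succeq0$. If $\alpha=0$, then $\Tr(WM)=0$ forces $M=0$ and $Z=0$, contrary to $R_s(D)>0$. Thus $\alpha>0$ and $M\succ0$.
\end{proof}

\begin{theorem}
\label{thmdual}
For every source $s$, stable or not, $R_{s^\vee}(D)=R_s(D)$ for all $D>0$. In the setting of Lemma~\ref{lemkkt}, the matrix $P^\vee=M/\alpha$ is optimal for $s^\vee$, and it satisfies
\[
Z^\vee=\SNR/\alpha,\qquad \SNR^\vee=\alpha Z.
\]
In particular, the two corresponding optimal sensors have the same dimension.
\end{theorem}

\begin{proof}
Suppose that $R_s(D)>0$. By (\ref{kkt}), $Q^\vee=A^\top P^\vee A+\Theta=\Omega/\alpha$. Hence $Z^\vee=\SNR/\alpha\succeq0$. Also $\Tr(WP^\vee)=D$, so $P^\vee$ is feasible for $s^\vee$. By (\ref{OP}),
\[
\frac{\det Q^\vee}{\det P^\vee}=\frac{\det\Omega}{\det M}=\frac{\det Q}{\det P}.
\]
Thus $R_{s^\vee}(D)\le R_s(D)$. By Remark~\ref{remeasy}, this inequality also holds when $R_s(D)=0$. Applying it to $s^\vee$ gives equality, and so $P^\vee$ is optimal. Finally, $MZ\Omega=Q^{-1}ZP^{-1}=\SNR=\Omega-M$, which gives $\SNR^\vee=\alpha(M^{-1}-\Omega^{-1})=\alpha Z$.
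\end{proof}

\begin{remark}
Duality exchanges the information supplied by the sensor, $\SNR$, with the covariance removed by the filter, $Z$. For diagonal $A$, it says that independent components under a coupled distortion measure cost exactly as much as correlated components under a separable one.
\end{remark}

\section{Reconstruction of the Source}
\label{secrec}

For stable sources of the same order, write $s\approx s'$ if $R_s=R_{s'}$ on $[D_0,\infty)$ for some $D_0\in(0,D_{\max}(s))$. This forces $D_{\max}(s)=D_{\max}(s')$, so $\approx$ is an equivalence relation. By Theorem~\ref{thmdual}, $s\sim s'$ implies $s\approx s'$. Our aim is the converse.

\subsection{The low-rate arc}

Near $D_{\max}$ we use the variables
\[
\delta=D_{\max}-D,\qquad \rho=e^{2R_s(D)}.
\]
Let $\mu$ be the largest eigenvalue of $\Sigma\Phi$, that is, the square of the largest Hankel singular value.

\begin{lemma}
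\label{lemlow}
Let $s$ be stable, and suppose that $\mu$ is a simple eigenvalue.
\begin{itemize}
\item[(i)] $2R_s(D_{\max}-\delta)/\delta\to1/\mu$ as $\delta\downarrow0$.
\item[(ii)] For each sufficiently small $\delta>0$ there are nonzero $\xi,\eta\in\RR^n$ and $\gamma>0$ such that, with $U=I+\sum_{k\ge0}(\eta^\top A^k\xi)A^k$,
\begin{equation}
\label{arc}
\gamma\Sigma\eta=U\xi,\qquad \gamma\Phi\xi=U^\top\eta,\qquad \delta=\xi^\top\Phi\xi/\gamma,\qquad \rho=1+\xi^\top\eta.
\end{equation}
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{applow}. Equations (\ref{arc}) keep their form under any complex change of coordinates $T$, with $(\xi,\eta)$ replaced by $(T\xi,T^{-\top}\eta)$.

\subsection{Asymptotes of the complexified curve}

Call a source \emph{generic} if its $2n^2+n$ free entries are algebraically independent over $\QQ$. Let $s$ be generic and stable. Then $A$ and $\Sigma\Phi$ have simple eigenvalues. A \emph{modal form} of $s$ is the triple $(\lambda,\Sigma,\Phi)$ obtained after a complex change of coordinates $T$ with $TAT^{-1}=\diag(\lambda_1,\dots,\lambda_n)$. We use two normalizations.

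In a \emph{free} modal form, one entry in each row of $T$ equals $1$. The source is a rational function over $\QQ$ of the other $n^2-n$ entries of $T$ and of the $n^2+2n$ numbers $\lambda_i,\Sigma_{ij},\Phi_{ij}$ $(i\le j)$. There are $2n^2+n$ numbers in all, so they are algebraically independent.

In a \emph{balanced} modal form, $\Sigma_{ii}=\Phi_{ii}=:d_i$ for each $i$. It is obtained from a free form by the change of coordinates $\diag(t_i)$ with $t_i^4=\Phi_{ii}/\Sigma_{ii}$. The free form is a rational function of the $t_i$ and of the $n^2+n$ numbers
\begin{equation}
\label{params}
\lambda_i,\quad d_i,\quad \Sigma_{ij},\quad \Phi_{ij}\qquad(i<j).
\end{equation}
By the same count, the numbers (\ref{params}) are algebraically independent.

For a nonempty set $J\subseteq\{1,\dots,n\}$, put $\lambda_J=\prod_{j\in J}\lambda_j$. Define $v^J\in\CC^n$ by $v^J_j=0$ for $j\notin J$ and
\begin{equation}
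\label{vJ}
v^J_j=(\lambda_j^2-1)\prod_{l\in J\setminus\{j\}}\frac{\lambda_l(1-\lambda_j\lambda_l)}{\lambda_l-\lambda_j}\qquad(j\in J).
\end{equation}
Consider the torus and the function
\[
\mathbb T_J=\{(\xi,\eta):\ \xi\circ\eta=v^J,\ \xi_j=\eta_j=0\text{ for }j\notin J\},\qquad G_J=(\xi^\top\Phi\xi)(\eta^\top\Sigma\eta).
\]
Let $\mathcal V_J$ be the set of nonzero critical values of $G_J$ on $\mathbb T_J$. It involves only the modes in $J$, and it is unchanged by diagonal changes of coordinates.

We say that $(\rho_0,g)\in\CC^2$ is an \emph{asymptote} of a curve $\Gamma\subset\CC^2$ if there are points $(\delta_k,\rho_k)\in\Gamma$ with $|\delta_k|\to\infty$ and $\delta_k(\rho_0-\rho_k)\to g$.

\begin{lemma}
\label{lemcurve}
Let $s$ be generic and stable.
\begin{itemize}
\item[(i)] For all sufficiently small $\epsilon>0$, the Zariski closure in $\CC^2$ of the arc $\{(\delta,e^{2R_s(D_{\max}-\delta)}):0<\delta<\epsilon\}$ is an irreducible curve $\Gamma_s$ that does not depend on $\epsilon$.
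\item[(ii)] The set of asymptotes of $\Gamma_s$ is $\bigcup_{J\ne\emptyset}\{\lambda_J^2\}\times\mathcal V_J$.
\end{itemize}
\end{lemma}

This lemma is the main step, and it is proved in Appendix~\ref{appcurve}. The essential point is that every complex solution of (\ref{arc}) with $\xi,\eta,\gamma\neq0$ gives a point on the continuation of the real arc.

\subsection{Pairs of modes}

In a balanced modal form, $\mathcal V_{\{i\}}=\{d_i^2(1-\lambda_i^2)^2\}$. For $J=\{i,j\}$, fix square roots of $v^J_i$ and $v^J_j$, and put
\begin{equation}
\label{apq}
a=(a_1,a_2)=(d_iv^J_i,\ d_jv^J_j),\qquad (p,q)=\sqrt{v^J_i}\sqrt{v^J_j}\;(\Phi_{ij},\Sigma_{ij}).
\end{equation}
Parametrize $\mathbb T_J$ by $\xi_l=\sqrt{v^J_l}\,r_l$ and $\eta_l=\sqrt{v^J_l}/r_l$. Then $G_J$ depends only on $r=r_i/r_j$, and it equals
\[
g_{a,p,q}(r)=(a_1r+a_2r^{-1}+2p)(a_1r^{-1}+a_2r+2q).
\]
When $a_1a_2\neq0$, this function has four critical points in $\CC\setminus\{0\}$, counted with multiplicity. The next lemma, proved in Appendix~\ref{apppair}, says what its critical values determine.

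\begin{lemma}
\label{lempair}
Let $a_1,a_2,\chi$ be nonzero complex numbers such that $a_1/a_2$ and $\chi$ are transcendental. Let $p,q$ be algebraically independent over $\QQ(a_1,a_2,\chi)$.
\begin{itemize}
\item[(i)] The four critical values of $g_{a,p,q}$ are distinct and nonzero.
\item[(ii)] If $g_{a,p',q'}$ has the same critical values, then $(p',q')=\pm(p,q)$ or $(p',q')=\pm(q,p)$.
\item[(iii)] If $a'=(\chi a_1,-\chi a_2)$, then no function $g_{a',p',q'}$ has the same critical values.
\end{itemize}
\end{lemma}

\subsection{Identification among generic sources}

\begin{proposition}
\label{propgen}
If $s$ and $s'$ are generic stable sources of order $n$ and $s\approx s'$, then $s\sim s'$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lemlow} and \ref{lemcurve}, $\mu=\mu'$ and $\Gamma_s=\Gamma_{s'}$. Put both sources in balanced modal form.

\emph{Step 1: single modes.} The first coordinates of the asymptotes are among the numbers $\lambda_J^2$, and they include every $\lambda_i^2$. The multiplicative semigroup that they generate is therefore the free commutative semigroup on $\lambda_1^2,\dots,\lambda_n^2$. These $n$ numbers are its indecomposable elements. The same holds for $s'$, so after renumbering, $\lambda_i'=\pm\lambda_i$ for all $i$. The numbers $\lambda_J^2$ are distinct, and hence $\mathcal V_J=\mathcal V'_J$ for every $J$. Singletons give $d_i'=\pm d_i$. Multiplying a modal coordinate of $s'$ by $\ii$ where necessary, we arrange that $d_i'=d_i$.

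\emph{Step 2: pairs.} Let $J=\{i,j\}$ and
\[
\chi=\frac{(1+\lambda_i\lambda_j)(\lambda_j-\lambda_i)}{(1-\lambda_i\lambda_j)(\lambda_j+\lambda_i)}.
\]
By the independence of (\ref{params}), Lemma~\ref{lempair} applies to (\ref{apq}). By its part (i), the set $\mathcal V_J=\mathcal V'_J$ has four elements. Thus $g_{a,p,q}$ and $g_{a',p',q'}$ have the same critical values. If $(\lambda_i',\lambda_j')=\pm(\lambda_i,-\lambda_j)$, then (\ref{vJ}) gives $a'=(\chi a_1,-\chi a_2)$, which part (iii) excludes. Since this holds for all pairs, $\lambda'=\lambda$ or $\lambda'=-\lambda$. Replacing $s'$ by $(s')^-$ if necessary, we may assume that $\lambda'=\lambda$. Then $a'=a$, and part (ii) gives
\begin{equation}
\label{swap}
(\Sigma'_{ij},\Phi'_{ij})\in\{\pm(\Sigma_{ij},\Phi_{ij}),\ \pm(\Phi_{ij},\Sigma_{ij})\}\qquad(i<j).
\end{equation}

\emph{Step 3: consistency of the choices in (\ref{swap}).} The ring $\mathcal P=\QQ[d_i,\Sigma_{ij},\Phi_{ij}]$ is a polynomial ring, and it contains the entries of $\Sigma'$ and $\Phi'$. Each of $\Sigma,\Phi,\Sigma',\Phi'$ is a symmetric matrix whose entries on and above the diagonal are distinct indeterminates up to sign. Their determinants are irreducible by (F4) of Appendix~\ref{apppre}.

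We claim that $f(t)=\det(tI-\Sigma\Phi)$ is irreducible in $\mathcal P[t]$. Let $f_1$ be a monic factor, and set all off-diagonal indeterminates to zero. Then $f_1$ becomes $\prod_{i\in L}(t-d_i^2)$ for some set $L$. Since $f_1(0)$ divides $\det\Sigma\det\Phi$, it becomes a constant times a power of $d_1\cdots d_n$. Hence $L$ is empty or contains every index, which proves the claim.

By Gauss's lemma, $f$ is the minimal polynomial of $\mu$ over the fraction field of $\mathcal P$. Since $\mu=\mu'$, it follows that $f(t)=\det(tI-\Sigma'\Phi')$. In particular,
\[
\det\Sigma'\det\Phi'=\det\Sigma\det\Phi.
\]
All four factors contain $d_1\cdots d_n$ with coefficient $1$. By unique factorization, $\det\Sigma$ equals $\det\Sigma'$ or $\det\Phi'$. Replacing $s'$ by its dual if necessary, which preserves (\ref{swap}), we may assume that $\det\Sigma'=\det\Sigma$.

We now use the familiar argument that recovers a symmetric matrix from its principal minors (cf.\ \cite{ES}). Regard both determinants as polynomials in $d$. The coefficient of $\prod_{l\ne i,j}d_l$ gives $(\Sigma'_{ij})^2=\Sigma_{ij}^2$. So (\ref{swap}) reads $(\Sigma'_{ij},\Phi'_{ij})=\epsilon_{ij}(\Sigma_{ij},\Phi_{ij})$ with $\epsilon_{ij}=\pm1$. For $1<i<j$, the coefficient of $\prod_{l\ne1,i,j}d_l$ gives $\epsilon_{ij}=\epsilon_{1i}\epsilon_{1j}$. Thus $\diag(1,\epsilon_{12},\dots,\epsilon_{1n})$ maps one modal form to the other. Consequently $s'=T\cdot s$ for some complex $T$.

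\emph{Step 4: reality.} Both sources are real, so $T^{-1}\overline T$ fixes $s$. In modal coordinates, a matrix that fixes $s$ is diagonal, and its entries satisfy $t_it_j=1$ for all $i,j$. It is therefore $\pm I$. Hence $T$ is real or purely imaginary. In the second case $W'=TWT^\top$ would be negative definite. So $T$ is real.
\end{proof}

\subsection{Identification among all sources}

A dimension count removes the assumption that the second source is generic. This gives the main result.

\begin{theorem}
\label{thmmain}
For every $n\ge1$ there is a nonzero polynomial $h_n$ in the entries of $(A,W,\Theta)$ with the following property. Let $s$ be a stable source of order $n$ with $h_n(s)\neq0$, and let $s'$ be any source. Then the following are equivalent.
\begin{itemize}
\item[(i)] $R_{s'}(D)=R_s(D)$ for all $D>0$.
\item[(ii)] $s'$ has order $n$, and $R_{s'}=R_s$ on $[D_0,\infty)$ for some $D_0\in(0,D_{\max}(s))$.
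\item[(iii)] $s'=T\cdot(\pm A,W,\Theta)$ or $s'=T\cdot(\pm A^\top,\Theta,W)$ for some real invertible $T$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thmdual} shows that (iii) implies (i). Remark~\ref{remeasy} shows that (i) implies (ii), and that (ii) forces $s'$ to be stable. It remains to prove that, for almost every $s$, $s\approx s'$ implies $s\sim s'$. We use the facts in (F5).

The stable sources of order $n$ form an open semialgebraic set $\mathcal M\subset\RR^{2n^2+n}$. By (\ref{srd}), the function $(s,D)\mapsto e^{2R_s(D)}$ is semialgebraic. Hence so is the set
\[
\mathcal B=\{(s,s')\in\mathcal M^2:\ s\approx s',\ s\not\sim s'\}.
\]
Write $\mathcal B$ as a finite union of connected real-analytic manifolds. On each of them, there is a nonzero polynomial $f$ with rational coefficients such that $f(s)$ or $f(s')$ vanishes identically. Otherwise the countably many zero sets of these functions would all have measure zero in the manifold. It would then contain a pair of generic sources, contrary to Proposition~\ref{propgen}. Let $h$ be the product of the polynomials so obtained. Then $h(s)h(s')=0$ on $\mathcal B$.

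Let $\mathcal N$ be the set of $s\in\mathcal M$ such that $h(T\cdot s)=0$ for all real invertible $T$. Coordinates can be changed in the two sources separately, so
\begin{equation}
\label{offN}
s,s'\notin\mathcal N\ \text{ and }\ s\approx s'\quad\Longrightarrow\quad s\sim s'.
\end{equation}
Let $\mathcal M_0\subset\mathcal M$ consist of the sources with $\Theta=I$ and $W$ diagonal. It is an open subset of $\RR^{n^2+n}$, and every stable source can be brought into it by a change of coordinates. Choose $T_0$ and $s_0\in\mathcal M_0$ with $h(T_0\cdot s_0)\ne0$. The polynomial $s\mapsto h(T_0\cdot s)$ vanishes on $\mathcal N$ but not identically on $\mathcal M_0$. Hence $\dim(\mathcal N\cap\mathcal M_0)<n^2+n$.

Consider the semialgebraic set
\[
\mathcal E=\{(s,s'):\ s\in\mathcal M\setminus\mathcal N,\ s'\in\mathcal N\cap\mathcal M_0,\ s\approx s'\}.
\]
By (\ref{offN}), its fiber over any $s'$ lies in a single class of $\sim$, which has dimension at most $n^2$. Thus $\dim\mathcal E<2n^2+n$. So some nonzero polynomial $\tilde h(s)$ vanishes on $\mathcal E$. Put $h_n=h\tilde h$.

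Suppose that $h_n(s)\neq0$ and $s\approx s'$. We may assume that $s'\in\mathcal M_0$. Then $s\notin\mathcal N$ because $h(s)\ne0$, and $s'\notin\mathcal N$ because $\tilde h(s)\ne0$. Now (\ref{offN}) gives $s\sim s'$.
\end{proof}

\section{Examples and Comparisons}
\label{seclimits}

\subsection{Role of the assumptions}

Take $\Theta=I$ and put $B=A^\top W^{-1}A$, with eigenvalues $b_i$. As in \cite{TKPM}, the objective of (\ref{srd}) equals $\log\det W+\log\det(P^{-1}+B)$. Drop the constraint $Z\succeq0$. The value of the relaxed problem depends only on the $n+1$ numbers $\det W,b_1,\dots,b_n$. Its stationarity condition is $P+PBP=\alpha^{-1}I$. So it has a minimizer that commutes with $B$, with eigenvalues $p_i$ given by $p_i+b_ip_i^2=1/\alpha$ and $\sum_ip_i=D$. For $n\ge2$ this has three consequences.

\emph{The low-rate arc cannot be replaced by a high-rate arc.} If $D\le\lambda_{\min}(W)$, then $\Tr P\le D$ implies $P\preceq W$, and the relaxation is exact. This part of the curve depends on only $n+1$ of the $n^2+n$ parameters.

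\emph{Stability cannot be omitted.} Suppose that $B\succ0$. If $p_i\ge p_j$, then $b_ip_i^2\le b_jp_j^2$. Hence $p_{\max}/p_{\min}\le\sqrt{b_{\max}/b_{\min}}$. If $AA^\top\succeq\sqrt{b_{\max}/b_{\min}}\,I$, then $APA^\top\succeq P$, and the relaxation is exact for every $D$. After normalizing $\Theta$, this applies to all sources near $(2I,I,I)$. On this open set the whole SRD function depends on $n+1$ numbers.

\emph{An exceptional set is needed.} Let $W=\Theta=I$ and $A=aH$, where $0<a<1$ and $H$ is orthogonal. The relaxed minimizer $(D/n)I$ is feasible for all $D\le D_{\max}=n/(1-a^2)$. So the SRD function does not depend on $H$, although the eigenvalues of $A$ do.

\subsection{Comparison with Shannon's rate-distortion function}

\begin{proposition}
Let $n\ge2$. Almost every source in $\mathcal M_0$ lies on a submanifold of $\mathcal M_0$ of dimension at least $n(n-1)/2$ on which Shannon's rate-distortion function is constant, while each SRD function occurs only finitely many times.
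\end{proposition}

\begin{proof}
Shannon's function is obtained by reverse water-filling on the eigenvalues of the spectral density \cite{Berger}. It is therefore determined by
\[
\det\big(tI-(I-e^{\ii\omega}A^\top)W^{-1}(I-e^{-\ii\omega}A)\big).
\]
The coefficient of $t^{n-k}$ is an even real trigonometric polynomial in $\omega$ of degree at most $k$. This gives $\sum_{k=1}^n(k+1)=n(n+3)/2$ rational functions on $\mathcal M_0$. Near any point where their Jacobian has maximal rank, their level set is a manifold of dimension at least $n^2+n-n(n+3)/2=n(n-1)/2$.

The set of stable sources for which the conclusion of Theorem~\ref{thmmain} fails is invariant under changes of coordinates and lies in $\{h_n=0\}$. By the argument used for $\mathcal N$, its intersection with $\mathcal M_0$ lies in a hypersurface. Finally, if the diagonal entries of $W$ are distinct, then the class of $s$ meets $\mathcal M_0$ in a finite set, because only signed permutations preserve the normalization. Shrinking the manifold completes the proof.
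\end{proof}

Time reversal gives an explicit example. Let $A=\left[\begin{smallmatrix}0&1/2\\0&0\end{smallmatrix}\right]$ and $\Theta=\diag(4,1)$. The sources $(A,I-AA^\top,\Theta)$ and $(A^\top,I-A^\top A,\Theta)$ describe one stationary process, with $\Sigma=I$, run forward and backward. They have the same Shannon function. Their Gramians $\Phi$ are $\diag(4,2)$ and $\diag(17/4,1)$, so their SRD functions differ by Lemma~\ref{lemlow}(i). In particular, the duality of Theorem~\ref{thmdual} is different from time reversal.

\section{Conclusion}
\label{secconc}

For positive definite $W$ and $\Theta$, the SRD function is invariant under Kalman duality. For almost every stable source, it is a complete invariant modulo this duality, the sign of $A$ and the choice of coordinates. Theorem~\ref{thmmain} is a uniqueness result. It does not describe the exceptional set explicitly, and it gives no error bound for reconstruction from inexact values of the curve. These two problems, and the case of singular $W$ or $\Theta$, remain open.

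\appendices

\section{Mathematical Preliminaries}
\label{apppre}

We use the following standard facts. See \cite{GW,Mumford} for (F1)--(F3), \cite{Bocher} for (F4), and \cite{BCR} for (F5). Here $k$ is a finitely generated subfield of $\CC$.
\begin{itemize}
\item[(F1)] The image of a complex variety under a morphism is constructible. The Zariski and Euclidean closures of a constructible set coincide.
\item[(F2)] If the generic fiber of a morphism of integral varieties is nonempty, then it is integral, and its dimension is the difference of the two dimensions. If $X$ is an integral variety over $k$, then the irreducible components of $X(\CC)$ have dimension $\dim X$ and are permuted transitively by $\operatorname{Aut}(\CC/k)$.
\item[(F3)] The critical values of a morphism $(\CC\setminus\{0\})^m\to\CC^m$ defined over $k$ lie in a hypersurface defined over $k$.
\item[(F4)] The determinant of a symmetric matrix is an irreducible polynomial in the entries on and above the diagonal.
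\item[(F5)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set is a finite union of connected real-analytic manifolds. Semialgebraic maps do not increase dimension. If such a map has fibers of dimension at most $m$, then the dimension of its domain exceeds that of its image by at most $m$. A semialgebraic subset of $\RR^N$ of dimension less than $N$ lies in a hypersurface.
\end{itemize}

\section{Proof of Lemma~\ref{lemlow}}
\label{applow}

For $0<\delta<D_{\max}$, take $P,\alpha,\Lambda,M$ as in Lemma~\ref{lemkkt}. Solving the Lyapunov equations $P=APA^\top+W-Z$ and (\ref{kkt}) gives
\begin{equation}
\label{sums}
P=\Sigma-\sum_{k\ge0}A^kZ(A^\top)^k,\qquad M=\alpha\Phi-\sum_{k\ge0}(A^\top)^k\,\SNR\,A^k.
\end{equation}
Since $\Tr(\Theta P)=D$, we have $\delta=\Tr(\Phi Z)$, and so $Z=O(\delta)$. Hence $P,Q\to\Sigma$ and $\SNR\to0$ as $\delta\downarrow0$. It follows that
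\[
\Lambda=Q^{-1}-M=\Sigma^{-1}-\alpha\Phi+o(1).
\]
Since $Z\ne0$ and $\Lambda Z=0$, the least eigenvalue of $\Sigma^{1/2}\Lambda\Sigma^{1/2}$ is zero. Thus $\alpha\to1/\mu$. Moreover,
\[
0=\Tr(\Lambda Z)=\Tr(\Sigma^{-1}Z)-\alpha\delta+o(\delta),\qquad 2R_s(D)=\log\det(I+P^{-1}Z)=\Tr(\Sigma^{-1}Z)+o(\delta).
\]
This proves (i).

Because $\mu$ is simple, the limit $\Sigma^{-1}-\Phi/\mu$ of $\Lambda$ has rank $n-1$. Hence, for small $\delta$, we have $Z=zz^\top$ with $z\ne0$ and $\Lambda z=0$. Put $c=P^{-1}z$. Then
\[
\rho=1+z^\top c,\qquad \SNR=cc^\top/\rho,\qquad Mz=Q^{-1}z=c/\rho.
\]
Substitute (\ref{sums}) into $Pc=z$ and $Mz=c/\rho$. With $U=I+\sum_k(c^\top A^kz)A^k$, the results are $\Sigma c=Uz$ and $\alpha\rho\,\Phi z=U^\top c$. Setting $\gamma=\sqrt{\alpha\rho}$, $\xi=\gamma^{1/2}z$ and $\eta=\gamma^{-1/2}c$ gives (\ref{arc}).

\section{Proof of Lemma~\ref{lemcurve}}
\label{appcurve}

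We work in a free modal form. Let $K_{ij}=1/(1-\lambda_i\lambda_j)$. All principal minors of $\Sigma$ and $\Phi$ are nonzero by algebraic independence. Those of $K$ are nonzero by Cauchy's determinant formula. Put
\[
v=\xi\circ\eta,\qquad u=\mathbf 1+Kv.
\]
Then $U=\diag(u)$, and the first two equations of (\ref{arc}) become
\begin{equation}
\label{X}
\gamma\Sigma\eta=u\circ\xi,\qquad\gamma\Phi\xi=u\circ\eta.
\end{equation}
Let $\mathcal X$ be the set of complex solutions $(\xi,\eta,\gamma)$ of (\ref{X}) with $\xi\ne0$, $\eta\ne0$ and $\gamma\ne0$. On $\mathcal X$ define
\[
\kappa=\xi^\top\Phi\xi,\qquad\delta=\kappa/\gamma,\qquad\rho=1+\mathbf 1^\top v,\qquad\pi=(\delta,\rho).
\]
By Lemma~\ref{lemlow}, $\pi(\mathcal X)$ contains the arc in (i) when $\epsilon$ is small.

On $\mathcal X$ we have
\begin{equation}
\label{bal}
\xi\circ\Phi\xi=\eta\circ\Sigma\eta,
\end{equation}
since both sides equal $u\circ v/\gamma$. Hence $\kappa=\eta^\top\Sigma\eta$ and $\gamma\kappa=\mathbf 1^\top v+v^\top Kv$. Differentiating $2\kappa=\xi^\top\Phi\xi+\eta^\top\Sigma\eta$ and using (\ref{X}) gives $\gamma\,d\kappa=u^\top dv$. Also $d(\gamma\kappa)=2u^\top dv-d\rho$. Together these yield
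\begin{equation}
\label{env}
d\rho=\gamma\,d\kappa-\kappa\,d\gamma=\gamma^2\,d\delta.
\end{equation}

The numbers (\ref{vJ}) are the coefficients in the partial fraction expansion
\[
\prod_{j\in J}\frac{\lambda_j(\lambda_j-\zeta)}{1-\lambda_j\zeta}=1+\sum_{j\in J}\frac{v^J_j}{1-\lambda_j\zeta}.
\]
Evaluating at $\zeta=\lambda_i$ and at $\zeta=0$ shows that, when $v=v^J$,
\begin{equation}
\label{uJ}
u_i=0\iff i\in J,\qquad\qquad\rho=\lambda_J^2.
\end{equation}
Call $(\xi,\eta,0)$ a \emph{$J$-point} if $(\xi,\eta)\in\mathbb T_J$ and (\ref{bal}) holds. The next two propositions show that these are exactly the limits of $\mathcal X$ at $\gamma=0$.

\begin{proposition}
\label{propproper}
Every sequence in $\mathcal X$ with $\gamma\to0$ has a subsequence that converges to a $J$-point for some nonempty $J$.
\end{proposition}

\begin{proof}
Suppose that (\ref{bal}) holds and $\xi\circ\eta=0$. Then $(\Phi\xi)_i=0$ for each $i$ in the support of $\xi$. Since the principal minors of $\Phi$ are nonzero, $\xi=0$. Likewise $\eta=0$. By homogeneity and compactness, $|\xi|^2+|\eta|^2\le c_1|v|$ for all solutions of (\ref{bal}). In the same way, $v\circ Kv=0$ only for $v=0$, so $c_2|v|^2\le|v\circ Kv|\le c_3|v|^2$. Here and below the $c_l$ are positive constants.

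On $\mathcal X$ we therefore have $v\ne0$ and
\[
|v+v\circ Kv|=|\gamma\,\xi\circ\Phi\xi|\le c_4|\gamma||v|.
\]
It follows that $(1-c_4|\gamma|)/c_3\le|v|\le(1+c_4|\gamma|)/c_2$. So $(\xi,\eta)$ is bounded along the sequence, and a subsequence converges. Its limit satisfies $v\neq0$, $u\circ\xi=u\circ\eta=0$ and (\ref{bal}).

Let $J$ be the support of the limiting $v$. Then $u_i=0$ for $i\in J$. This is a nonsingular linear system for $(v_i)_{i\in J}$, so $v=v^J$. By (\ref{uJ}), $u_i\ne0$ for $i\notin J$. Hence $\xi_i=\eta_i=0$ for these $i$.
\end{proof}

\begin{proposition}
\label{propbranch}
Near each $J$-point, $\mathcal X$ coincides with a punctured disc $\{(\xi(\gamma),\eta(\gamma),\gamma):0<|\gamma|<\epsilon\}$, where $\xi(\cdot)$ and $\eta(\cdot)$ are holomorphic at $0$ and $(\xi(0),\eta(0),0)$ is the given point.
\end{proposition}

\begin{proof}
Near the point, $\xi_i\eta_i\neq0$ for $i\in J$. So for $\gamma\ne0$, the system (\ref{X}) is equivalent to
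\begin{align*}
u_i\eta_i&=\gamma(\Phi\xi)_i, & u_i\xi_i&=\gamma(\Sigma\eta)_i &&(i\notin J),\\
u_i\eta_i&=\gamma(\Phi\xi)_i, & \xi_i(\Phi\xi)_i&=\eta_i(\Sigma\eta)_i &&(i\in J).
\end{align*}
The $J$-point solves this system. By the implicit function theorem, it suffices to show that the Jacobian with respect to $(\xi,\eta)$ is nonsingular there.

Let $(d\xi,d\eta)$ be in its kernel. By (\ref{uJ}), the first line gives $d\xi_i=d\eta_i=0$ for $i\notin J$. The first equation of the second line gives $du_i=0$ for $i\in J$, and hence $dv=0$. So $(d\xi,d\eta)$ is tangent to $\mathbb T_J$.

Use $(\xi_i)_{i\in J}$ as coordinates on $\mathbb T_J$. The remaining equations read $\xi_i^2(\Phi_{ii}-\psi_i(\xi))=0$ for $i\in J$, where
\[
\psi_i(\xi)=\xi_i^{-2}\Big(\eta_i(\Sigma\eta)_i-\xi_i\sum_{j\ne i}\Phi_{ij}\xi_j\Big).
\]
The map $\psi$ is defined over the field generated by $\lambda$, $\Sigma$ and the off-diagonal entries of $\Phi$. The numbers $\Phi_{ii}$ are algebraically independent over this field. By (F3), $(\Phi_{ii})_{i\in J}$ is a regular value of $\psi$. Hence $(d\xi,d\eta)=0$.
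\end{proof}

\emph{Proof of (i).} Keep $\lambda$ fixed, and for the moment treat the symmetric matrices $\Sigma$ and $\Phi$ as unknowns. For given nonzero $\xi$, $\eta$ and $\gamma$, (\ref{X}) is a linear system of rank $2n$ in $(\Sigma,\Phi)$. This is because $\Sigma\mapsto\Sigma\eta$ maps the symmetric matrices onto $\CC^n$ when $\eta\neq0$, and similarly for $\Phi$. The variety of all solutions $(\xi,\eta,\gamma,\Sigma,\Phi)$ is thus an affine bundle over an open subset of affine $(2n+1)$-space. It is integral over $\QQ(\lambda)$, of dimension $n(n+1)+1$.

The entries of the actual matrices $\Sigma$ and $\Phi$ are algebraically independent over $\QQ(\lambda)$. Hence $\mathcal X$ is the set of complex points of the generic fiber of the projection to $(\Sigma,\Phi)$. It is nonempty by Lemma~\ref{lemlow}. By (F2), the components of $\mathcal X$ are curves, and $\operatorname{Aut}(\CC/k)$ permutes them transitively, where $k=\QQ(\lambda,\Sigma,\Phi)$.

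There are exactly four $\{1\}$-points, given by
\[
\xi_1\eta_1=\lambda_1^2-1,\qquad\Phi_{11}\xi_1^2=\Sigma_{11}\eta_1^2.
\]
By Proposition~\ref{propbranch}, each lies in the closure of exactly one component of $\mathcal X$. The group $\operatorname{Aut}(\CC/k)$ preserves this set of four points and respects Zariski closures. Hence every component has a $\{1\}$-point in its closure.

The map $\iota(\xi,\eta,\gamma)=(\ii\xi,-\ii\eta,-\gamma)$ preserves $\mathcal X$ and permutes the four points cyclically. It therefore permutes the components transitively. Since $\pi\circ\iota=\pi$, all components have the same image under $\pi$. Thus the closure $\Gamma_s$ of $\pi(\mathcal X)$ is irreducible, of dimension at most one. It contains every sufficiently short arc in (i), and such an arc is infinite. So $\Gamma_s$ is a curve, and it is the Zariski closure of each of these arcs.

\emph{Proof of (ii).} On the disc through a $J$-point, $\kappa$ and $\rho$ are holomorphic functions of $\gamma$. By (\ref{env}) and (\ref{uJ}),
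\begin{equation}
\label{expand}
\delta=\kappa(\gamma)/\gamma,\qquad\rho=\lambda_J^2-\kappa(0)\gamma+O(\gamma^2).
\end{equation}
If $\kappa(0)\ne0$, this gives the asymptote $(\lambda_J^2,\kappa(0)^2)$. If $\kappa(0)=0$, then $\delta$ stays bounded as $\gamma\to0$.

Conversely, let a sequence in $\Gamma_s$ define an asymptote $(\rho_0,g)$. Then $\rho\to\rho_0$ along it. By (F1), $\pi(\mathcal X)$ omits only finitely many points of $\Gamma_s$, so a subsequence lifts to one component of $\mathcal X$. Pass to a further subsequence that converges in the compact Riemann surface of this component. At the limit, $\delta$ has a pole and $\rho$ is regular. So $\gamma^2=d\rho/d\delta$ vanishes there, and $\gamma\to0$ along the subsequence. By Propositions~\ref{propproper} and \ref{propbranch}, the asymptote is one of those given by (\ref{expand}).

It remains to show that the nonzero values of $\kappa^2$ at the $J$-points form the set $\mathcal V_J$. On $\mathbb T_J$, for $i\in J$,
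\[
\tfrac12\,\xi_i\,\partial G_J/\partial\xi_i=\xi_i(\Phi\xi)_i\;\eta^\top\Sigma\eta-\eta_i(\Sigma\eta)_i\;\xi^\top\Phi\xi.
\]
At a $J$-point this vanishes, and $G_J=\kappa^2$. Conversely, $G_J$ is invariant under $(\xi,\eta)\mapsto(t\xi,\eta/t)$. A critical point with $G_J\neq0$ can therefore be rescaled so that $\xi^\top\Phi\xi=\eta^\top\Sigma\eta\ne0$. It then satisfies (\ref{bal}). This completes the proof.

\section{Proof of Lemma~\ref{lempair}}
\label{apppair}

Put $m=a_1a_2$, $b=a_1q+a_2p$ and $\tilde b=a_1p+a_2q$. Then
\[
g_{a,p,q}(r)=m(r^2+r^{-2})+2br+2\tilde br^{-1}+a_1^2+a_2^2+4pq.
\]
The critical points are the roots of $mr^4+br^3-\tilde br-m$. Let $\Psi(p,q)=(e_1,e_2,e_3,e_4)$ list the elementary symmetric functions of the four critical values. The product of the roots is $-1$, so each $e_l$ is a polynomial in $(p,q)$ over $\QQ(a_1,a_2)$. The substitutions $r\mapsto1/r$ and $r\mapsto-r$ show that $\Psi(p,q)=\Psi(q,p)=\Psi(-p,-q)$. Hence each $e_l$ is a polynomial in
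\[
X=p^2+q^2,\qquad Y=pq.
\]

To find the leading terms, suppose that $b\tilde b\ne0$, replace $(p,q)$ by $(tp,tq)$, and let $t\to\infty$. Two critical points tend to $\pm(\tilde b/b)^{1/2}$. The other two are asymptotic to $-tb/m$ and $-m/(t\tilde b)$. After division by $t^2$, the critical values tend to
\begin{equation}
\label{lead}
4pq,\qquad4pq,\qquad-(a_1q-a_2p)^2/m,\qquad-(a_1p-a_2q)^2/m.
\end{equation}
Thus $e_l$ has degree at most $l$ in $(X,Y)$, and its part of degree $l$ is the $l$th elementary symmetric function of (\ref{lead}). Put $\tau=a_1/a_2+a_2/a_1$, which is transcendental. The last two numbers in (\ref{lead}) have sum $4Y-\tau X$ and product $(X-\tau Y)^2$.

(i): For $q=0$ and $p\to0$, the critical points tend to $\pm1$ and $\pm\ii$. The critical values are
\[
(a_1+a_2)^2\pm2(a_1+a_2)p+O(p^2),\qquad(a_1-a_2)^2\pm2\ii(a_2-a_1)p+O(p^2).
\]
They are distinct and nonzero for small $p\ne0$. So their product and their discriminant are nonzero polynomials in $(p,q)$ over $\QQ(a_1,a_2)$. These polynomials do not vanish at an algebraically independent pair.

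(ii): We have $e_1=12Y-\tau X+\text{const}$, so $(e_1,Y)$ can replace $(X,Y)$ as coordinates. Regard $e_2$ and $e_3$ as polynomials in $Y$ over the field $L=\QQ(a_1,a_2,e_1)$. The coefficient of $Y^l$ in $e_l$ is found by evaluating the leading part at $(X,Y)=(12/\tau,1)$. There the numbers (\ref{lead}) are $4$, $4$ and two numbers with sum $-8$ and product $\nu=(12/\tau-\tau)^2$. Hence
\[
e_2=(\nu-48)Y^2+\cdots,\qquad e_3=8(\nu-16)Y^3+\cdots.
\]
Both leading coefficients are nonzero, since $\nu$ is transcendental. The degree of $L(Y)$ over $L(e_2,e_3)$ therefore divides both $2$ and $3$, and so it equals $1$.

Thus there are polynomials $f_0,f_1$ over $\QQ(a_1,a_2)$ such that $Yf_0(\Psi)=f_1(\Psi)$ and $f_0(\Psi)\ne0$ at the given pair $(p,q)$. By algebraic independence, the equation holds identically. If $\Psi(p',q')=\Psi(p,q)$, it follows that $Y'=Y$, and then $X'=X$. So $(p'\pm q')^2=(p\pm q)^2$, which proves (ii).

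(iii): Let $\mathcal S=\Psi(\CC^2)$. The four numbers (\ref{lead}) vanish together only at $p=q=0$. Hence $\Psi$ is a proper map. By (F1), $\mathcal S$ is Zariski closed, and it is defined over $\QQ(a_1,a_2)$.

We have $0\notin\mathcal S$. Indeed, each $g_{a,p,q}$ has four zeros in $\CC\setminus\{0\}$, counted with multiplicity. A zero of multiplicity $l$ is a critical point of multiplicity $l-1$. So at most three of the four critical values vanish.

Write $t*e=(te_1,t^2e_2,t^3e_3,t^4e_4)$. For $a'=(\chi a_1,-\chi a_2)$, direct substitution gives
\[
g_{a',p',q'}(\ii r)=\chi^2\,g_{a,\,-\ii p'/\chi,\ \ii q'/\chi}(r).
\]
Suppose that $g_{a',p',q'}$ and $g_{a,p,q}$ have the same critical values. Then $\chi^{-2}*\Psi(p,q)\in\mathcal S$. Since $p$ and $q$ are algebraically independent over $\QQ(a_1,a_2,\chi)$, the same inclusion holds for every pair in $\CC^2$. That is, $\chi^{-2}*\mathcal S\subseteq\mathcal S$. Fix $e\in\mathcal S$. The Zariski closed set $\{t\in\CC:t*e\in\mathcal S\}$ contains the infinitely many numbers $\chi^{-2l}$, $l\ge0$. It is therefore all of $\CC$. Taking $t=0$ gives $0\in\mathcal S$, a contradiction.

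\end{document}
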